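# The Fastest Data for Exact Sampling from the Student's t Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marchev and Hobert (2008) draw exactly from the posterior of the location-scale Student's t model by rejection, and report that their sampler seems to do best on evenly spread data. We determine which univariate data are best when the sampler uses the smallest valid bound. Fix the degrees of freedom $\nu>0$. For every sufficiently large odd sample size $n$, the acceptance rate is maximized precisely by the affine images of the Chebyshev points $\cos(j\pi/(n-1))$. For even $n$ these points are optimal up to a factor $1+O(n^{-2})$. The maximal rate is asymptotic to $K_\nu\sqrt n\,\rho_\nu^{\,n-1}$, with explicit constants and $\rho_\nu<2^{-1/2}$, and equally spaced data fall short of it exponentially. We also prove, for every odd $n\ge3$, a sharp inequality between the variance of $n$ real numbers and the smallest product of distances from one of them to the others.

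*Some key words and phrases:* Accept-reject, arcsine law, Chebyshev points, Student's t model.

## 1 Introduction

Let $y_0,\dots,y_N$ be a sample of size $n=N+1\ge3$ from the univariate Student's t distribution with $\nu$ degrees of freedom, location $\mu$ and squared scale $\Sigma$, and take the prior $1/\Sigma$. Throughout, data are distinct and listed in decreasing order. Write $y_j\mid q_j\sim \mathrm N(\mu,\Sigma/q_j)$ with iid $q_j\sim\Gamma(\nu/2,\nu/2)$. The posterior density of $\boldsymbol q$ is proportional to its prior density times

$$R(\boldsymbol p)=\frac{(\prod_j p_j)^{1/2}}{v(\boldsymbol p)^{N/2}},\qquad p_j=\frac{q_j}{\sum_k q_k},$$

where $v(\boldsymbol p)$ is the variance of the law with mass $p_j$ at $y_j$. Marchev and Hobert (2008) find a bound $B\ge R^2$. Their sampler proposes $\boldsymbol q$ from the prior and accepts it with probability $R/\sqrt B$.[^1] The smallest valid $B$ gives the acceptance rate

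$$\alpha(\boldsymbol y)=\frac{E\,R(\boldsymbol p)}{\sup_{\boldsymbol p}R(\boldsymbol p)},$$

which is unchanged by affine maps of the data. Their simulations show a strong dependence on $\boldsymbol y$ and suggest that equal spacing helps. We ask how large $\alpha(\boldsymbol y)$ can be, and which data attain the maximum.

Marchev and Hobert conjecture a formula for $\sup R$ with the data fixed. We use only the easy half of that formula, together with a direct check at the Chebyshev points. We know of no earlier work that optimizes over the data, but there are related extremal problems for polynomials with real zeros. Schur (1918) maximized the discriminant for a given sum of squares of the zeros and obtained the Hermite polynomials. Dubickas and Pritsker (2020) compared the discriminant with the value at a nonreal point. The discriminant is, up to sign, the product of the derivatives at the zeros, whereas our problem involves the smallest of them in absolute value. Baernstein, Laugesen and Pritsker (2011) proved moment inequalities for equilibrium measures in which the arcsine law is extremal.

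Several of our tools are borrowed. Placing location and scale in the upper half-plane follows McCullagh (1996). The concavity argument in Section 3 is in the spirit of Stieltjes' electrostatics (Szegő, 1975, Section 6.7). Lemma 4 uses the comb map of Marchenko and Ostrovskii (see Eremenko and Yuditskii, 2012), much as Deift and Simon (1983) do for Lyapunov exponents. Lemma 6 is an augmented Lagrangian argument.

[^1]: This is the standard acceptance test. Step 3 of their algorithm, as printed, reverses the inequality and has $B^2$ in place of $B$.

## 2 The Acceptance Rate

Put $\beta=\nu+1$, and let $z=\mu+\mathrm i\sigma$ range over the upper half-plane $\mathbb H$. Define

$$P(z)=\prod_j(z-y_j),\qquad L_j(\boldsymbol y)=\log|P'(y_j)|,\qquad M(\boldsymbol y)=\min_j|P'(y_j)|,$$

$$J(\boldsymbol y)=\iint_{\mathbb H}\frac{\sigma^{n\nu-1}}{|P(z)|^{\beta}}\,d\mu\,d\sigma,\qquad \Phi=\log M+\log J .$$

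Both $M$ and $J$ are translation invariant. They are homogeneous of degrees $N$ and $-N$, so $\Phi$ is affine invariant.

Let $\omega(du)=du/(\pi\sqrt{1-u^2})$ be the arcsine law on $[-1,1]$. If $z=\cosh\xi$ with $\xi=b+\mathrm i\phi$ and $b\ge0$, then

$$\operatorname{Im}z=\sinh b\,\sin\phi,\qquad \int\log|z-u|\,\omega(du)=b-\log2. \tag{1}$$

The Chebyshev points are $x_j=\cos(j\pi/N)$, $j=0,\dots,N$. Put $\delta_0=\delta_N=1/2$ and $\delta_j=1$ otherwise. For $\boldsymbol y=\boldsymbol x$,

$$P(z)=2^{1-N}\sinh\xi\,\sinh N\xi,\qquad M(\boldsymbol x)=N2^{1-N},\qquad \frac1{P'(x_j)}=\frac{(-1)^j\delta_j}{M(\boldsymbol x)}. \tag{2}$$

**Lemma 1.** *Let $g_\nu=\Gamma(\beta/2)/\Gamma(\nu/2)$ and $\gamma_n=2N^{N/2}g_\nu^{\,n}/\{\sqrt\pi\,\Gamma(N/2)\}$. Then $\alpha(\boldsymbol y)\le\gamma_ne^{\Phi(\boldsymbol y)}$, with equality at $\boldsymbol y=\boldsymbol x$.*

*Proof.* Integrating the product of the $\mathrm N(\mu,s^2/q_j)$ densities against $d\mu\,ds/s$ gives $\frac12\pi^{-N/2}\Gamma(N/2)R(\boldsymbol p)$. With $\sigma=s\sqrt\nu$, the t density at $y$ is $\pi^{-1/2}g_\nu\sigma^\nu|y-z|^{-\beta}$. Averaging over $\boldsymbol q$ therefore gives $ER=N^{-N/2}\gamma_nJ$.

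Fix $k$, take $p_j=\tau/(y_j-y_k)^2$ for $j\ne k$, and let $\tau\to0$. Then $v\sim N\tau$ and $R\to N^{-N/2}/|P'(y_k)|$. Hence $\sup R\ge N^{-N/2}/M$, which proves the inequality.

Given $\boldsymbol p$, choose $\mu=\sum p_jy_j$ and $\sigma^2=v/N$. The arithmetic-geometric mean inequality gives $\prod_j p_j|y_j-z|^2\le(v/N)^n$, that is, $R\le N^{-N/2}\sigma/|P(z)|$. At $\boldsymbol x$, (2) gives $|P(z)|\ge2^{1-N}\sin\phi\cdot N\sinh b=M(\boldsymbol x)\sigma$. So equality holds there. ∎

The function $(2\sinh b)^\nu e^{-\beta b}$ has a unique maximum, at the point $b_*$ where $\tanh b_*=\nu/\beta$. Its maximal value is $\kappa$, where

$$\kappa=\frac{(2\nu)^\nu}{(2\nu+1)^{\nu+1/2}},\qquad \sigma_*=\sinh b_*=\frac{\nu}{\sqrt{2\nu+1}},\qquad z_*=\mathrm i\sigma_* .$$

**Theorem 1.** *Fix $\nu>0$, and put*

$$\rho_\nu=\sqrt{2e}\,g_\nu\kappa,\qquad K_\nu=\frac{4g_\nu}{\sqrt{2\nu+1}}\Big(\frac{\nu}{\nu+1}\Big)^{\nu-1}.$$

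*(a) For all sufficiently large odd $n$, $\alpha(\boldsymbol y)\le\alpha(\boldsymbol x)$ for every $\boldsymbol y$, with equality if and only if $\boldsymbol y$ is an affine image of $\boldsymbol x$.*

*(b) As $n\to\infty$ through all integers,*

$$\sup_{\boldsymbol y}\alpha(\boldsymbol y)=\{1+O(n^{-2})\}\,\alpha(\boldsymbol x)\sim K_\nu\sqrt n\,\rho_\nu^{\,n-1}.$$

*(c) If $\alpha(\boldsymbol y)\ge e^{-o(n)}\rho_\nu^{\,n}$ along a sequence of data sets with $n\to\infty$, then the empirical distributions of suitable affine images of the data converge to $\omega$.*

The proof is in Section 4. The inequalities $g_\nu<\sqrt{\nu/2}$ and $(1+1/(2\nu))^{2\nu+1}>e$ show that $\rho_\nu<2^{-1/2}$.

Suppose the empirical distributions converge to a nondegenerate law that is not an affine image of $\omega$. Then (b), (c) and the convergence of types theorem give $\limsup\alpha^{1/n}<\rho_\nu$. This applies to equally spaced data and, almost surely, to data drawn from the model itself.

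## 3 An Inequality

We bound $\log M$ above by an average $\sum\lambda_jL_j$, which is concave in the ordered data. Let $\boldsymbol A$ be the linear map

$$(\boldsymbol{A\lambda})_j=\sum_{k\ne j}\frac{\lambda_j+\lambda_k}{x_j-x_k},$$

so that $\boldsymbol{A\lambda}$ is the gradient of $\sum\lambda_jL_j$ at $\boldsymbol x$. Pairing the terms $(j,k)$ and $(k,j)$ gives

$$\boldsymbol x\cdot\boldsymbol{A\lambda}=N\sum_j\lambda_j. \tag{3}$$

Call a probability vector $\boldsymbol\lambda$ *interior* if $\lambda_0=\lambda_N=0$. For such a vector and $\boldsymbol y=\boldsymbol x+\boldsymbol w$, (2) gives the exact expansion

$$\sum_j\lambda_jL_j(\boldsymbol y)=\log M(\boldsymbol x)+\boldsymbol w\cdot\boldsymbol{A\lambda}-\Psi,\qquad \Psi=\sum_{j<k}(\lambda_j+\lambda_k)\,\psi\Big(\frac{w_j-w_k}{x_j-x_k}\Big), \tag{4}$$

where $\psi(u)=u-\log(1+u)\ge u^2/\{2(1+|u|)\}$.

We identify a function with the vector of its values at the $x_j$, and multiply vectors entrywise. Let $T_m$ and $U_m$ be the Chebyshev polynomials, and let $\boldsymbol e_j$ be the coordinate vectors. Put

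$$\varphi_m=\frac{T_{m-1}}{2(N-m+1)}-\frac{T_{m+1}}{2(N-m-1)}\quad(1\le m\le N-2),\qquad \varphi_{N-1}=\frac{T_{N-2}}4,\qquad\varphi_N=T_{N-1},$$

and $\ell_m=(T_{m-1}-T_{m+1})/2=(1-u^2)U_{m-1}$.

**Lemma 2.** *For $1\le m\le N$,*

$$\boldsymbol A\big((-1)^j\delta_j\big)_j=0,\qquad \boldsymbol{A\delta}=\tfrac12N^2(\boldsymbol e_0-\boldsymbol e_N),\qquad \boldsymbol A(\boldsymbol\delta\varphi_m)=\boldsymbol\delta T_m. \tag{5}$$

*For fixed $m$, $\boldsymbol A\ell_m=NT_m+O(1)$ uniformly in the entries.*

*Proof.* Let $g$ be a polynomial of degree at most $N$. By Lagrange interpolation, $\sum_j g(y_j)/P'(y_j)$ is the co-efficient of $u^N$ in $g$, and so does not depend on $\boldsymbol y$. Differentiating at $\boldsymbol x$ and using (2) gives

$$\boldsymbol A\big((-1)^j\delta_jg(x_j)\big)_j=\big((-1)^j\delta_jg'(x_j)\big)_j .$$

Also $(-1)^jT_{N-m}(x_j)=T_m(x_j)$. To obtain (5), take $g=1$, then $g=T_N$, then the usual antiderivative of $T_{N-m}$.

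For the last statement take $g=(T_{N-m+1}-T_{N-m-1})/2$. The interior entries of $\boldsymbol A\ell_m$ are the values of $\frac12\{(N-m-1)U_m-(N-m+1)U_{m-2}\}$, with $U_{-1}=0$. The end entries are $(N-m)T_m(\pm1)$. Since $U_m-U_{m-2}=2T_m$, the statement follows. ∎

**Theorem 2.** *For every odd $n\ge3$ and all distinct real $y_0,\dots,y_N$,*

$$\min_j\prod_{k\ne j}|y_j-y_k|\le 2(n-1)\left\{\frac{\sum_j(y_j-\bar y)^2}{2(n+1)}\right\}^{(n-1)/2}, \tag{6}$$

*with equality if and only if $\boldsymbol y$ is an affine image of $\boldsymbol x$.*

*Proof.* Since $|\boldsymbol x|^2=(n+1)/2$, equality holds at $\boldsymbol x$. We may assume $\bar y=0$ and $|\boldsymbol y|=|\boldsymbol x|$. If $n=3$, then $M=(y_0-y_1)(y_1-y_2)\le(y_0-y_2)^2/4\le1$, with equality only at $\boldsymbol x$.

Let $N\ge4$ be even, and put

$$\lambda_j=\delta_j\Big[\sin^2\frac{j\pi}N-\frac{2\{1-(-1)^j\}}{N^2}\Big].$$

The end entries vanish, and the others are positive because $\sin(\pi/N)>2/N$. Since $(N-2)(\varphi_1+N^{-2})=1-u^2-2N^{-2}$, (5) gives $\boldsymbol{A\lambda}=(N-2)\boldsymbol x$. Normalize $\boldsymbol\lambda$ and apply (4). For some $c>0$,

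$$\log M(\boldsymbol y)\le\log M(\boldsymbol x)+c\,\boldsymbol x\cdot(\boldsymbol y-\boldsymbol x)=\log M(\boldsymbol x)-\tfrac c2|\boldsymbol y-\boldsymbol x|^2. \qquad∎$$

The parity condition cannot be dropped, since the four points $\pm1,\pm1/\sqrt5$ violate (6).

**Corollary 1.** *For every odd $n\ge3$,*

$$\lim_{\nu\to\infty}\alpha(\boldsymbol y)\le\frac{2N}{\sqrt n}\Big(\frac N{2N+4}\Big)^{N/2},$$

*with equality precisely for the affine images of $\boldsymbol x$.*

*Proof.* The function $R$ is bounded and continuous, and $\boldsymbol p$ tends in probability to the uniform vector. Hence $ER\to n^{-1/2}\{\sum(y_j-\bar y)^2\}^{-N/2}$. Combine (6) with $\sup R\ge N^{-N/2}/M$, which is an equality at $\boldsymbol x$. ∎

## 4 Finding the Fastest Data

For finite $\nu$ the sum of squares is replaced by $J$, and concavity no longer suffices. We first show that nearly optimal data follow the arcsine law. We then prove that $\boldsymbol x$ is optimal in a neighborhood whose size does not shrink with $n$, and finally rule out stray observations. Constants may depend on $\nu$.

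Let $E_{\boldsymbol y}$ denote expectation under the probability density on $\mathbb H$ proportional to $\sigma^{n\nu-1}|P(z)|^{-\beta}$. The following form of Laplace's method is proved in the appendix.

**Lemma 3.** *Suppose the empirical distributions of a sequence of vectors $\boldsymbol y$, with ties allowed, converge to $\omega$. Then $J(\boldsymbol y)$ is eventually finite, and there are points $z_n\to z_*$ such that, for each fixed $k\ge0$,*

$$E_{\boldsymbol y}\big[|z-z_n|^2(1+\sigma^{-k})\big]=O(1/n). \tag{7}$$

*Moreover,*

$$e^{\Phi(\boldsymbol x)}\sim\frac{4\pi}{\sqrt{2\nu+1}}\Big(\frac\nu\beta\Big)^{\nu-1}\kappa^N. \tag{8}$$

**Lemma 4.** *If $\Phi(\boldsymbol y)\ge N\log\kappa-o(n)$ along a sequence with $n\to\infty$, then the empirical distributions of suitable affine images of $\boldsymbol y$ converge to $\omega$.*

*Proof.* Rescale so that $\sum_j1/|P'(y_j)|=2^{N-1}$. Then $M\le n2^{1-N}$. The polynomial

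$$D(z)=P(z)\sum_j\frac1{|P'(y_j)|(z-y_j)}$$

has degree $N$ and leading coefficient $2^{N-1}$. It satisfies $D(y_j)=(-1)^j$ and $|P|\ge2^{1-N}\sigma|D|$.

For $|u|<1$, the polynomial $D-u$ has one zero between each pair of consecutive data points and no others. Average its normalized zero-counting measure over $u\sim\omega$. This gives a probability measure $\chi$ with mass $1/N$ in each gap. Define

$$b(z)+\mathrm i\phi(z)=\log2+\int\log(z-u)\,\chi(du),\qquad F=\cosh(b+\mathrm i\phi).$$

Then $Nb(z)=\log2+\int\log|D(z)-u|\,\omega(du)$. By (1), $b\ge0$ and $|D|\ge\sinh Nb$. As $b$ is harmonic and nonconstant, $b>0$ on $\mathbb H$. Also $0<\phi<\pi$. Thus $F$ maps $\mathbb H$ holomorphically into itself, and $F(z)\sim z$ at infinity. The Nevanlinna representation gives

$$\sigma\le\operatorname{Im}F(z)=\sinh b\,\sin\phi. \tag{9}$$

In particular $e^b\ge1+\sigma$. Since $\sinh Nb\ge e^{(N-1)b}\sinh b$, we also have $|P|\ge2^{1-N}\sigma^2e^{(N-1)b}$.

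Put $\Theta=\sup_z(2\sigma)^\nu e^{-\beta b}/\kappa$, which is at most $1$ by (9). Fix an integer $k\ge3$ with $(k+1)\nu>1+2\beta$. For $N\ge k$,

$$MJ\le Cn\,\kappa^N\Theta^{N-k}\iint_{\mathbb H}\sigma^{(k+1)\nu-1-2\beta}e^{-(k-1)\beta b}\,d\mu\,d\sigma .$$

Jensen's inequality gives $\int e^{-2b}d\mu\le\pi/(4\sigma)$. So the double integral is at most

$$\frac\pi4\int_0^\infty\sigma^{(k+1)\nu-2-2\beta}(1+\sigma)^{2-(k-1)\beta}\,d\sigma<\infty .$$

The hypothesis now forces $\Theta\to1$. By (9), there are points $z_n$ at which $b\to b_*$, $\phi\to\pi/2$ and $\sigma\to\sigma_*$. Translate the data so that $\operatorname{Re}z_n=0$. The functions $F(z)-z$ have nonnegative imaginary part, and their values at $z_n$ tend to zero. By Harnack's inequality they tend to zero locally uniformly.

It follows that $\int(z-u)^{-1}\chi(du)\to(z^2-1)^{-1/2}$, the Stieltjes transform of $\omega$. Hence $\chi\to\omega$. The distribution functions of $\chi$ and of the data differ by at most $2/N$. ∎

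Next we need multipliers for $J$ like those in the proof of Theorem 2. Put

$$\boldsymbol s=-\nabla\log J(\boldsymbol x),\qquad h(u)=\frac{\nu}{u^2+\sigma_*^2},\qquad \ell(u)=(1-u^2)h(u).$$

**Lemma 5.** *For large $n$ there is an interior probability vector $\boldsymbol\lambda^*$ such that*

$$N\lambda_j^*\ge\tfrac12h(1)(1-x_j^2),\qquad \max_j|N\lambda_j^*-\ell(x_j)|\to0 .$$

*The residual $\Delta_n=|\boldsymbol{A\lambda}^*-\boldsymbol s|$ is zero for odd $n$ and $O(1/n)$ for even $n$.*

*Proof.* We have $s_j=f_n(x_j)$, where $f_n(u)=\beta E_{\boldsymbol x}\operatorname{Re}(u-z)^{-1}$. This function is odd by symmetry. By (7), it converges with every fixed derivative, uniformly on $[-1,1]$, to

$$f(u)=\frac{\beta u}{u^2+\sigma_*^2}=\sum_{m\text{ odd}}a_mT_m(u),\qquad a_{2k+1}=\frac{2\beta(-1)^ke^{-(2k+1)b_*}}{\cosh b_*}.$$

The expansion follows from the generating function of the $T_m$. The generating function of the $U_m$ gives $\sum a_mU_{m-1}=h$, and in particular $\sum ma_m=h(1)$.

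The Chebyshev coefficients of $f_n$ are $O(m^{-6})$ uniformly in $n$, and $T_{2kN\pm m}=T_m$ at the nodes. Hence $\boldsymbol s=\sum_{m\le N,\ m\text{ odd}}a_{m,n}T_m$, with $|a_{m,n}|\le Cm^{-6}$ and $a_{m,n}\to a_m$. Define the even polynomial

$$G=\sum_ma_{m,n}(\varphi_m+N^{-2}).$$

By (5), $\boldsymbol A(\boldsymbol\delta G)=\boldsymbol s$. Homogeneity of $J$ gives $\boldsymbol x\cdot\boldsymbol s=N$, so the entries of $\boldsymbol\delta G$ sum to one by (3).

For fixed odd $m$ and large $N$ we have $\varphi_m(1)=-1/\{(N-m)^2-1\}$, and

$$N^3\{\varphi_m(1)+N^{-2}\}\to-2m,\qquad \frac{N\{\varphi_m(u)-\varphi_m(1)\}}{1-u^2}\to U_{m-1}(u)$$

uniformly in $u$. Both expressions are bounded by $Cm^3$ for all odd $m\le N$. To see this, separate the cases $m\le N/2$ and $m>N/2$, and use $0\le1-T_k(u)\le k^2(1-u^2)/2$ for even $k$. Dominated convergence yields, uniformly in $u$,

$$N^3G(1)\to-2h(1),\qquad N\{G(u)-G(1)\}=(1-u^2)\{h(u)+o(1)\}. \tag{10}$$

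For odd $n$, set $\lambda_j^*=\delta_j\{G(x_j)-(-1)^jG(1)\}$. Both end entries vanish. By (5), $\boldsymbol{A\lambda}^*=\boldsymbol s$, and so the entries sum to one. At interior nodes $h(x_j)\ge h(1)$ and $1-x_j^2\ge\sin^2(\pi/N)$. Therefore (10) gives

$$N\lambda_j^*\ge\{1-4/\pi^2-o(1)\}\,h(1)(1-x_j^2),$$

and $1-4/\pi^2>1/2$. The convergence to $\ell$ also follows from (10).

For even $n$, take $\boldsymbol\delta\{G-G(1)\}$ instead. Its entries sum to $1+O(N^{-2})$, and its image under $\boldsymbol A$ is $\boldsymbol s+O(1/N)(\boldsymbol e_0-\boldsymbol e_N)$. Normalizing it gives the required vector. ∎

Call $\boldsymbol y$ *standardized* if $\sum y_j=0$ and $\boldsymbol x\cdot\boldsymbol y=|\boldsymbol x|^2$. An increasing affine map standardizes any data set.

**Lemma 6.** *There are $\epsilon>0$, $n_0$ and $C$ with the following property. If $n\ge n_0$, $\boldsymbol y=\boldsymbol x+\boldsymbol w$ is standardized and $\max|w_j|\le\epsilon$, then some interior probability vector $\boldsymbol\lambda$ satisfies*

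$$\sum_j\lambda_jL_j(\boldsymbol y)+\log J(\boldsymbol y)\le\Phi(\boldsymbol x)+\Delta_n|\boldsymbol w|-|\boldsymbol w|^2 \tag{11}$$

*and $N\max_j|\lambda_j-\lambda_j^*|\le C|\boldsymbol w|/\sqrt n$.*

*Proof.* We first bound the curvature of $\log J$. At any vector $\boldsymbol y'$, its second derivative in the direction $\boldsymbol w$ is

$$\beta E_{\boldsymbol y'}\sum_jw_j^2\operatorname{Re}\frac1{(y_j'-z)^2}+\beta^2\operatorname{Var}_{\boldsymbol y'}\Big(\sum_jw_j\operatorname{Re}\frac1{y_j'-z}\Big).$$

We have $|(u-z)^{-1}-(u-z_n)^{-1}|\le|z-z_n|/(\sigma\operatorname{Im}z_n)$ and $(\sum|w_j|)^2\le n|\boldsymbol w|^2$. So (7) bounds the second derivative by $O(|\boldsymbol w|^2)$ along every sequence with $n\to\infty$ and $\max|y_j'-x_j|\to0$. By contradiction, one bound holds for all large $n$ on some fixed neighborhood $\max|y_j'-x_j|\le\epsilon_0$. Thus, for $\epsilon\le\epsilon_0$,

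$$\log J(\boldsymbol y)\le\log J(\boldsymbol x)-\boldsymbol s\cdot\boldsymbol w+C_1|\boldsymbol w|^2. \tag{12}$$

Next we show that $\Psi$ absorbs this error except in finitely many directions. Let $0<\eta\le1/4$ and $\epsilon\le\eta/2$, and suppose $\boldsymbol\lambda\ge\boldsymbol\lambda^*/2$. The lower bound on $\psi$ and Lemma 5 give

$$\Psi\ge\frac cN\sum_{j,k}H(x_j,x_k)(w_j-w_k)^2,\qquad H(u,u')=\frac{2-u^2-u'^2}{(|u-u'|+\eta)^2},$$

where $c>0$ does not depend on $\eta$.

Within distance $2\eta$ of any $u\in[-1,1]$ there is an interval of length $\eta$ on which $1-u'^2\ge\eta$. Hence $\int H(u,u')\,\omega(du')\ge\eta^{-1/2}/(9\pi)$. For large $n$, every row average $N^{-1}\sum_kH(x_j,x_k)$ is at least half of this.

Put $\hat w_m=N^{-1}\sum_jT_m(x_j)w_j$, so that $\hat w_0=\hat w_1=0$. Approximate $H$ uniformly to within $1$ by a polynomial of some degree $m_0$ in each variable. Then

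$$\frac1N\Big|\sum_{j,k}H(x_j,x_k)w_jw_k\Big|\le2|\boldsymbol w|^2+C_\eta N\sum_{m=2}^{m_0}\hat w_m^2 .$$

Expand $(w_j-w_k)^2$ and fix $\eta$ small enough. For some $C_2$ we obtain

$$\Psi\ge(C_1+2)|\boldsymbol w|^2-C_2N\sum_{m=2}^{m_0}\hat w_m^2. \tag{13}$$

The remaining directions are handled by the choice of multipliers. Take

$$\boldsymbol\lambda=\boldsymbol\lambda^*-\frac{C_2}N\sum_{m=2}^{m_0}\hat w_m\ell_m .$$

For large $n$ the entries of each of these $\ell_m$ sum to zero. Also $|\ell_m(u)|\le m(1-u^2)$ and $|\hat w_m|\le2|\boldsymbol w|/\sqrt n\le2\epsilon$. So for small enough $\epsilon$, $\boldsymbol\lambda$ is an interior probability vector with $\boldsymbol\lambda\ge\boldsymbol\lambda^*/2$, at the stated distance from $\boldsymbol\lambda^*$. By Lemmas 2 and 5,

$$\boldsymbol w\cdot\boldsymbol{A\lambda}\le\boldsymbol s\cdot\boldsymbol w+\Delta_n|\boldsymbol w|-C_2N\sum_{m=2}^{m_0}\hat w_m^2+O(|\boldsymbol w|^2/N).$$

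Combining this with (4), (12) and (13) proves (11). ∎

*Proof of Theorem 1.* Lemma 1, (8) and Stirling's formula give $\alpha(\boldsymbol x)\sim K_\nu\sqrt n\,\rho_\nu^N$. Part (c) follows from Lemmas 1 and 4.

For (a) and (b), consider any sequence of data sets with $n\to\infty$ and $\Phi(\boldsymbol y)\ge\Phi(\boldsymbol x)$. By Lemma 4 we may assume that their empirical distributions converge to $\omega$. Call $y_j$ *stray* if $|y_j|>1+\epsilon/2$. The number $r$ of stray points is $o(n)$, and we show that it is eventually zero.

Let $\boldsymbol y'$ consist of the other $n-r$ points, and let $\boldsymbol x'$ be the Chebyshev vector of that size. Convergence of quantiles gives

$$\limsup\max_j|y_j'-x_j'|\le\epsilon/2,\qquad |\boldsymbol y'-\boldsymbol x'|^2=o(n).$$

The map that standardizes $\boldsymbol y'$ therefore tends to the identity, and Lemma 6 eventually applies to the image. The left side of (11) is affine invariant. So there are probability vectors $\boldsymbol\lambda$ with

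$$\sum_k\lambda_kL_k(\boldsymbol y')+\log J(\boldsymbol y')\le\Phi(\boldsymbol x')+o(1),$$

and the law with mass $\lambda_k$ at $y_k'$ converges to the probability measure $\ell\,\omega$.

Now restore the stray points. Put $V(u)=\int\log|u-t|\,\ell(t)\,\omega(dt)$. Each stray $y_j$ increases $\sum\lambda_kL_k$ by

$$\sum_k\lambda_k\log|y_j-y_k'|\le V(y_j)+o(1).$$

The error is uniform in $j$. Indeed, replacing $\log|\cdot|$ by the Lipschitz function $\log\max(|\cdot|,\epsilon/2)$ can only increase the left side, and it leaves $V(y_j)$ unchanged.

By (7), all but a fraction $o(1)$ of $J(\boldsymbol y)$ comes from a shrinking neighborhood of $z_*$. There, each stray point multiplies the integrand by $\sigma_*^\nu|y_j-z_*|^{-\beta}e^{o(1)}$, again uniformly. Hence

$$\Phi(\boldsymbol y)\le\Phi(\boldsymbol x')+\sum_{\text{stray}}W(y_j)+o(1+r),\qquad W(u)=V(u)+\nu\log\sigma_*-\beta\log|u-z_*|. \tag{14}$$

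Using $\int(t^2+\sigma_*^2)^{-1}\omega(dt)=1/(\sinh b_*\cosh b_*)$, we find

$$\int\frac{\ell(t)-\ell(u)}{u-t}\,\omega(dt)=\frac{\beta u}{u^2+\sigma_*^2}.$$

Thus $W'(u)=\ell(u)\,\mathrm{p.v.}\!\int(u-t)^{-1}\omega(dt)$. This is zero for $|u|<1$ and negative for $u>1$. The function $W$ is even and continuous. Integrating it against $\omega$ with the help of (1) shows that its value on $[-1,1]$ is $\log\kappa$.

So $W(y_j)\le\log\kappa-c$ at stray points, for a fixed $c>0$. By (8), $\Phi(\boldsymbol x')+r\log\kappa=\Phi(\boldsymbol x)+o(1)$. Inequality (14) becomes

$$\Phi(\boldsymbol y)\le\Phi(\boldsymbol x)-cr+o(1+r),$$

which forces $r=0$ for large $n$.

Lemma 6 now applies to the standardized version of $\boldsymbol y$ itself:

$$0\le\Phi(\boldsymbol y)-\Phi(\boldsymbol x)\le\Delta_n|\boldsymbol w|-|\boldsymbol w|^2 .$$

For odd $n$ this gives $\boldsymbol w=\boldsymbol0$. For even $n$ the right side is at most $\Delta_n^2/4=O(n^{-2})$. The sequence was arbitrary, so Lemma 1 gives (a) and (b). ∎

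## 5 Some Numerical Values

The following values come from the formulas in Theorem 1, not from simulation.

| $\nu$ | 1 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|
| $\rho_\nu$ | 0.506 | 0.657 | 0.681 | 0.707 |
| $K_\nu$ | 1.303 | 0.875 | 0.807 | 0.736 |

For $\nu=5$ and $n=50$, the asymptotic formula puts the best acceptance rate near $7\times10^{-9}$. For $n=7$, the size of Marchev and Hobert's example, Corollary 1 gives a best limiting rate of $0.239$ as $\nu\to\infty$.

## 6 Concluding Remarks

Sharpening the bound $B$ can help the Marchev–Hobert sampler considerably in small samples, but it cannot change the exponential cost. On every univariate data set, the expected number of proposals is at least $\{1-o(1)\}K_\nu^{-1}n^{-1/2}\rho_\nu^{1-n}$. Avoiding that cost requires a different proposal. For large odd $n$, the best data are the same for every $\nu$, and they crowd toward the ends of their range.

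The sample size from which Theorem 1(a) holds may depend on $\nu$, and our proof does not make it explicit. Corollary 1 suggests that every odd $n$ may qualify, but we have not proved this for finite $\nu$. The exact maximizers for even $n$, and the corresponding problem in higher dimensions, are not settled here.

## Appendix

Here we prove Lemma 3. The density defining $E_{\boldsymbol y}$ is proportional to $\sigma^{-1}e^{nQ_n(z)}$, where

$$Q_n(z)=\nu\log\sigma-\frac\beta n\sum_j\log\frac{|z-y_j|}{|\mathrm i-y_j|}.$$

The summands and their $z$-derivatives are bounded continuous functions of $y_j$, locally uniformly in $z$. By (1), $Q_n$ converges locally uniformly, with its derivatives, to $\nu\log(\sinh b\sin\phi)-\beta b$ plus a constant. This limit has a unique maximum, at $z_*$, and the maximum is nondegenerate.

To control the tails, fix $\tau>0$ with $\tau\beta<\min(\nu,1)$. Since $\omega$ has no atoms, there is $\tau'>0$ such that, for large $n$ and every $\mu$, at least a fraction $1-\tau$ of the data lie in $[-2,2]$ at distance at least $\tau'$ from $\mu$. For these points $|z-y_j|/|\mathrm i-y_j|\ge c(1+|z|)$. For every point the same ratio is at least $\sigma/\{2(1+|z|)\}$. Therefore

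$$e^{Q_n(z)}\le C\Big(\frac\sigma{1+|z|}\Big)^{\nu-\tau\beta}(1+|z|)^{-(1-\tau\beta)} .$$

The right side tends to zero as $z$ leaves compact subsets of $\mathbb H$. A fixed power of it is integrable against $\sigma^{-1}(1+|z|)^2(1+\sigma^{-k})$. So $J$ is finite, and the complement of any fixed neighborhood of $z_*$ makes an exponentially small contribution to the expectation in (7).

On a small disc about $z_*$, the Hessian of $-Q_n$ lies between two fixed positive multiples of the identity. Let $z_n$ be the maximizer of $Q_n$ on that disc. Comparison with Gaussian integrals gives (7).

For (8), it suffices to integrate near $z_*$. In the coordinates $(b,\phi)$ the Jacobian is $|\sinh\xi|^2$, and (2) gives

$$J(\boldsymbol x)\sim2^N\iint\sigma^{\nu-1}|\sinh\xi|^{1-\nu}\big\{(2\sinh b\,\sin\phi)^\nu e^{-\beta b}\big\}^N\,db\,d\phi .$$

At $(b_*,\pi/2)$ the factor before the braces equals $(\nu/\beta)^{\nu-1}$. The logarithm of the expression in braces has Hessian $-\operatorname{diag}(\nu/\sigma_*^2,\nu)$ there. Hence

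$$J(\boldsymbol x)\sim(2\kappa)^N\Big(\frac\nu\beta\Big)^{\nu-1}\frac{2\pi}{N\sqrt{2\nu+1}} .$$

Multiplying by $M(\boldsymbol x)=N2^{1-N}$ gives (8). ∎
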